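\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\bT}{\boldsymbol{\mathcal T}}
\newcommand{\bX}{\boldsymbol{\mathcal X}}
\newcommand{\bA}{\boldsymbol{\mathcal A}}
\newcommand{\bD}{\boldsymbol{\mathcal D}}
\newcommand{\bR}{\boldsymbol{\mathcal R}}
\newcommand{\De}{\boldsymbol{\Delta}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathbb F}
\newcommand{\Mr}{\mathbb M_{\boldsymbol r}}
\newcommand{\dof}{\overline{\mathsf{dof}}}
\newcommand{\hosvd}{\mathsf{HOSVD}_{\boldsymbol r}}
\newcommand{\errtwo}{\mathsf{Err}_2}
\newcommand{\errinf}{\mathsf{Err}_\infty}
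\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\eps}{\varepsilon}

\title{Online Tensor Learning: A Short Proof of the\\ Computational and Statistical Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online Riemannian gradient descent (oRGrad) estimates a low-rank tensor from a data stream, using each observation once. The main theorem of Li, Cai, Chen and Xia concerns generalized linear models with sub-Gaussian design. It states that, with high probability, oRGrad converges linearly down to a squared error proportional to the step size. We give a short, self-contained proof from two elementary lemmas. The first shows that the HOSVD retraction costs only an absolute constant in the second-order term of a gradient step. The second turns a one-step drift inequality into a bound on the whole trajectory. No perturbation series is needed, and no recursion is unrolled. The proof also removes several hypotheses of the theorem, enlarges the basin of attraction, and applies to decreasing step sizes.
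\end{abstract}

\section{Introduction}

Many regression problems have array-valued covariates, and a low Tucker rank assumption makes the coefficient tensor estimable from a moderate sample. When all the data are available at once, it can be fitted by projected gradient descent \citep{chen2019}, factorized gradient descent \citep{han2022} or Riemannian methods \citep{kressner2014,luo2023}. For streaming data, \citet{li2023} introduced oRGrad, which takes one Riemannian gradient step per observation and restores the rank by a higher order singular value decomposition (HOSVD). Related online methods have since been studied for inference \citep{wen2023} and for quantum state tomography \citep{cai2026}.

The main convergence result for oRGrad is Theorem~1 of \citet{li2023}. Informally, with step size $\eta$, noise level $\sigma$ and $\dof$ degrees of freedom, it states that with high probability
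\[
\|\bT_t-\bT^*\|^2\le 2(1-c\eta)^t\|\bT_0-\bT^*\|^2+O(\eta\,\dof\,\sigma^2)\qquad\text{for all }t\le T.
\]
Its proof is the only one we know of. It controls the HOSVD through the infinite series for spectral projectors of \citet{xia2021} and imports a curvature bound from \citet{koch2010}. It then unrolls the error recursion into two weighted martingales and bounds both, at every time, inside an induction. More than a dozen side conditions arise along the way.

There are general tools for the probabilistic half of such arguments. They include recursions for moment generating functions \citep{harvey2019,madden2024}, concentration of stopped, unrolled recursions \citep{chou2020}, and quantitative Robbins--Siegmund lemmas \citep{pham2025}. We use an older and lighter one, the drift method of \citet{hajek1982}. We combine it with a quadratic bound on the exponential, in the manner of \citet{freedman1975} and \citet{catoni2012}.

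Our other ingredients also have precedents. The curvature bound in Lemma~\ref{lem:geo}(a) is known up to its constant \citep{koch2010,wei2016,luo2023}, and we include a short proof. The mode-by-mode bound on the HOSVD error is due to \citet{delathauwer2000}. Bounding a retraction by comparison with a nearby low-rank point is standard \citep{kressner2014,absil2015}; see \citet{wang2026} for a recent matrix instance. Absorbing the squared gradient into the descent term is the co-coercivity argument used by \citet{needell2016}.

\paragraph*{Our contributions}
We prove Theorem~1 of \citet{li2023} without using any of their lemmas. Three observations shorten the argument.
\begin{enumerate}[label=(\alph*)]
\item Near $\bT^*$, a tangent step $\bD$ of \emph{any} length satisfies
\[
\|\hosvd(\bT+\bD)-\bT^*\|^2\le\|\bT-\bT^*\|^2+2\inp{\bT-\bT^*}{\bD}+5\|\bD\|^2 .
\]
This is the Euclidean identity with $5$ in place of $1$. It replaces the perturbation series and leaves no fourth-order terms to track.
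\item We divide the squared error by half of the bound to be proved. The ratio has negative drift while it lies in $[1,2]$, so it is unlikely to exceed $2$. Only a single step has to be analyzed.
\item The high-probability event is used only for pathwise inequalities. It is dropped before expectations are taken, so there is no truncation bias to control, even when the noise is unbounded.
\end{enumerate}
Table~\ref{tab} compares the two proofs. The results of \citet{li2023} on initialization, entry-sampling designs and expected regret are separate theorems and are not treated here.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
 & \citet{li2023} & This paper\\ \hline\hline
Retraction & series for spectral projectors & two explicit low-rank matrices\\
Curvature & cited & one matrix identity\\
Probability & two unrolled martingales, induction & one-step drift\\
Step size & $\eta\mu\,\dof\log^{5/2}d\lesssim1$ and five more bounds & $\eta\mu\,\dof\lesssim1$ and one noise bound\\
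Initial error & $c_m(\gamma/\mu)\lmin$ & $c\sqrt{\gamma/(m\mu)}\,\lmin$\\ \hline
\end{tabular}
\caption{The two proofs and their requirements, in the notation of Sections~\ref{sec:method} and~\ref{sec:reg}.}
\label{tab}
\end{table}

\section{Methodology}\label{sec:method}

\subsection{Background and notations}

Tensors have size $d_1\times\cdots\times d_m$, and $d:=\max_jd_j\ge2$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, $M^\dagger$ for the pseudo-inverse, and $P^\perp:=I-P$ for an orthogonal projector $P$. The mode-$j$ matricization and product are $\cM_j$ and $\times_j$. The set $\Mr$ consists of the tensors $\bT$ with $\operatorname{rank}\cM_j(\bT)\le r_j$ for all $j$, and
\[
\dof:=r_1\cdots r_m+\sum_{j=1}^m d_jr_j\ge d.
\]

We use three textbook facts.
\begin{itemize}
\item \emph{Eckart--Young.} Projecting a matrix onto its top $r$ left singular vectors gives a best approximation of rank at most $r$ in Frobenius norm.
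\item \emph{Weyl.} Singular values satisfy $|\sigma_k(M)-\sigma_k(N)|\le\|M-N\|_{\rm op}$.
\item \emph{Nets.} The unit sphere of a $k$-dimensional Euclidean space has a subset $\mathcal N$ of size at most $5^k$ such that $\|x\|\le2\max_{y\in\mathcal N}\inp{x}{y}$ for all $x$ in that space \citep[Sections 4.2 and 4.4]{vershynin2018}.
\end{itemize}

\subsection{Generalized low-rank tensor learning}

The unknown tensor $\bT^*$ has Tucker ranks exactly $(r_1,\dots,r_m)$ and signal strength $\lmin:=\min_j\sigma_{r_j}(\cM_j(\bT^*))>0$. We observe i.i.d.\ pairs $(\bX_t,Y_t)$ for $0\le t<T$. The loss of $\bT$ at time $t$ is $h(\inp{\bX_t}{\bT},Y_t)$, and $h_\theta$ is the derivative of $h$ in its first argument. The initial point $\bT_0\in\Mr$ is fixed; if it is computed from independent data, we condition on it. Let $\FF_t$ be generated by the observations before time $t$, and let $\EE_t:=\EE[\,\cdot\mid\FF_t]$.

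\subsection{Online Riemannian gradient descent}

For $\bT\in\Mr$ put $M_j=\cM_j(\bT)$. Define orthogonal projectors $P_j$ and $Q_j$ on tensors by
\[
\cM_j(P_j\bA)=M_jM_j^\dagger\,\cM_j(\bA),\qquad \cM_j(Q_j\bA)=\cM_j(\bA)\,M_j^\dagger M_j .
\]
The $P_j$ commute with one another, and $P_j$ commutes with $Q_j$. The range of $Q_j$ consists of the tensors $\bT\times_jB$, so
\begin{equation}\label{eq:PQ}
P_kQ_j=Q_j\qquad(k\ne j).
\end{equation}
The projector onto the tangent space at $\bT$ is \citep{koch2010}
\begin{equation}\label{eq:proj}
\cP_{\bT}=P_1\cdots P_m+\sum_{j=1}^mP_j^\perp Q_j .
\end{equation}
By \eqref{eq:PQ}, its $m+1$ terms are mutually orthogonal projectors. Their ranks sum to at most $\dof$. We use the same formula at rank-deficient points. This convention is immaterial, since no iterate loses rank while our error bound holds.

Let $\widehat P_j$ project mode $j$ onto the top $r_j$ left singular vectors of $\cM_j(\bA)$. Then $\hosvd(\bA):=\widehat P_1\cdots\widehat P_m\bA\in\Mr$, and oRGrad with step size $\eta>0$ is the iteration
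\begin{equation}\label{eq:alg}
\bT_{t+1}=\hosvd\Big(\bT_t-\eta\,h_\theta(\inp{\bX_t}{\bT_t},Y_t)\,\cP_{\bT_t}\bX_t\Big).
\end{equation}

\section{Online Generalized Tensor Regression}\label{sec:reg}

We work under Assumptions 1--3 of \citet{li2023}, except that the design need not be centered. The unspecified large constant in their third assumption is taken to be $7K$.

\begin{assumption}\label{a1}
There are constants $c_0,K>0$ such that, whenever $\|\bA\|=1$,
\[
\EE\inp{\bX_t}{\bA}^2\ge c_0\qquad\text{and}\qquad\EE\exp\big(\inp{\bX_t}{\bA}^2/K^2\big)\le2 .
\]
\end{assumption}

\begin{assumption}\label{a2}
There are $\alpha\in(0,\infty]$ and $0<\gamma\le\mu$ such that, for all $y$ and all distinct real $\theta_1,\theta_2\in[-\alpha,\alpha]$,
\[
\gamma\le\frac{h_\theta(\theta_1,y)-h_\theta(\theta_2,y)}{\theta_1-\theta_2}\le\mu .
\]
\end{assumption}

\begin{assumption}\label{a3}
We have $7K\|\bT^*\|\log^{1/2}d\le\alpha$, and the noise $\zeta_t:=h_\theta(\inp{\bX_t}{\bT^*},Y_t)$ satisfies $\EE[\zeta_t\mid\bX_t]=0$.
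\end{assumption}

As in \citet{li2023}, $c_0$ and $K$ count as absolute constants. Thus $A\lesssim B$ means $A\le C'B$ with $C'>0$ depending only on them. Let $\errtwo^2$ be the supremum of $\EE[\zeta_t^2\mid\bX_t]$ on $\{|\inp{\bX_t}{\bT^*}|\le\alpha\}$, and let $\errinf:=\max_t|\zeta_t|$. Note that $\errinf$ is random.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{a1}--\ref{a3} hold, and let $\sigma\ge\errtwo$. There are constants $c\in(0,1/20]$ and $C>0$, depending only on $c_0$ and $K$, with the following property. If
\begin{equation}\label{eq:hyp}
\eta\mu\,\dof\le c\qquad\text{and}\qquad
\|\bT_0-\bT^*\|^2+\eta\gamma^{-1}\dof\,\sigma^2\le\frac{c\gamma}{m\mu}\lmin^2,
\end{equation}
then, outside an event of probability at most $12Td^{-10}$, the noise bound
\begin{equation}\label{eq:noise}
\eta\gamma\,\errinf^2\log d\le\sigma^2
\end{equation}
implies that the iterates \eqref{eq:alg} satisfy, for all $t\le T$,
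\begin{equation}\label{eq:bound}
\|\bT_t-\bT^*\|^2\le2(1-c_0\eta\gamma)^t\|\bT_0-\bT^*\|^2+C\eta\gamma^{-1}\dof\,\sigma^2 .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:proof}. The original theorem is a special case. Its proof in \citet{li2023} uses the normalization $c_0=1$, and any $c_0\ge1/8$ suffices here.

\begin{corollary}[Theorem 1 of \citealp{li2023}]\label{cor:li}
Suppose Assumptions~\ref{a1}--\ref{a3} hold with $c_0\ge1/8$, and put $\rho=\errtwo/\errinf$. There are absolute constants $C,C_2,C_3>0$, and $c_m,C_m>0$ depending only on $m$, such that with probability exceeding $1-14Td^{-10}$ the conditions
\begin{gather*}
\|\bT_0-\bT^*\|\le c_m\mu^{-1}\gamma\lmin,\qquad
\lmin^2/\errtwo^2\ge C_m\eta\gamma^{-3}\mu^2\dof,\\
C_2\eta\gamma\rho^{-4}\log^3d\le1,\qquad C_3\eta\mu\,\dof\log^{5/2}d\le1
\end{gather*}
imply that, for all $t\le T$,
\[
\|\bT_t-\bT^*\|^2\le2\Big(1-\frac{\eta\gamma}{8}\Big)^t\|\bT_0-\bT^*\|^2+C\eta\gamma^{-1}\dof\,\errtwo^2 .
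\]
\end{corollary}

The original statement has three further hypotheses, none of which is needed: a lower bound on $\dof$, the four-part step size condition (1), and a lower bound on $\lmin/\errinf$. The corollary holds whether $\errinf$ is read as the random maximum or as a deterministic almost sure bound on the noise.

\paragraph*{The role of $c_0$}
Theorem~\ref{thm:main} covers every $c_0>0$, and for small $c_0$ the rate must depend on it. To see this, take $d\times d$ matrices of full rank, the square loss, independent $\pm1$ noise, and i.i.d.\ $N(0,c_0)$ design entries. Then \eqref{eq:alg} is almost surely plain stochastic gradient descent. The error $\De_t=\bT_t-\bT^*$ satisfies $\EE\De_t=(1-c_0\eta)^t\De_0$ and
\[
\EE\|\De_{t+1}\|^2=\big(1-2c_0\eta+c_0^2\eta^2(d^2+2)\big)\EE\|\De_t\|^2+c_0\eta^2d^2 .
\]
Choose $c_0=1/32$, $\eta=d^{-3}$, $T=16d^3$, $\|\De_0\|=1$ and $\lmin$ large. As $d\to\infty$, both $\|\EE\De_T\|^2$ and $\EE\|\De_T\|^2$ tend to $e^{-1}$, so $\|\De_T\|^2\to e^{-1}$ in probability. The bound with rate $1-\eta/8$ tends to the smaller value $2e^{-2}$.

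\subsection{Linear regression}\label{sec:lin}

For $h(\theta,y)=(\theta-y)^2/2$ we have $\alpha=\infty$ and $\gamma=\mu=1$. Suppose that $\EE[e^{s\zeta_t}\mid\bX_t]\le e^{s^2\sigma^2/2}$ for all real $s$. Then $\errtwo\le\sigma$, and $\errinf^2\le20\sigma^2\log d$ with probability at least $1-2Td^{-10}$. On this event \eqref{eq:noise} holds, because $20\eta\log^2d\le20\eta\,\dof\le1$ under \eqref{eq:hyp}. Hence \eqref{eq:hyp} alone gives \eqref{eq:bound} with probability at least $1-14Td^{-10}$. For $c_0\ge1/8$ this contains Theorem~2 of \citet{li2023}.

\section{Adaptive Step Sizes when the Horizon is Unknown}

Since the proof looks at one step at a time, the step size may vary. The doubling schedule of \citet{li2023} fixes $\eta_0>0$ and an integer $t_0\ge1$. It uses the step size $\eta(t)=2^{-k}\eta_0$ when $2^{k-1}t_0\le t+t_0<2^kt_0$. The next result gives their statistical guarantee for this schedule in linear regression, at all times simultaneously.

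\begin{corollary}\label{cor:ad}
In the setting of Section~\ref{sec:lin}, suppose that Assumption~\ref{a1} holds, that \eqref{eq:hyp} holds with $\eta=\eta_0$, and that $a:=\eta_0t_0\ge2/c_0$. With probability at least $1-14Td^{-10}$, the doubling schedule gives, for all $t\le T$,
\[
\|\bT_t-\bT^*\|^2\le2\Big(\frac{t_0}{t+t_0}\Big)^{c_0a/2}\|\bT_0-\bT^*\|^2+\frac{Ca\,\dof\,\sigma^2}{t+t_0}.
\]
\end{corollary}

{\small
\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}
\bibitem[Absil and Oseledets(2015)]{absil2015} P.-A. Absil and I.~V. Oseledets. Low-rank retractions: a survey and new results. \emph{Comput. Optim. Appl.}, 62:5--29, 2015.
\bibitem[Cai et~al.(2026)]{cai2026} J.-F. Cai, J.~Li, X.~Zhang and Y.~Zhang. Online Riemannian gradient descent for quantum state tomography with matrix product operators. arXiv:2605.04533, 2026.
\bibitem[Catoni(2012)]{catoni2012} O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 48:1148--1185, 2012.
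\bibitem[Chen et~al.(2019)]{chen2019} H.~Chen, G.~Raskutti and M.~Yuan. Non-convex projected gradient descent for generalized low-rank tensor regression. \emph{J. Mach. Learn. Res.}, 20, 2019.
\bibitem[Chou et~al.(2020)]{chou2020} C.-N. Chou, J.~S. Sandhu, M.~B. Wang and T.~Yu. A general framework for analyzing stochastic dynamics in learning algorithms. arXiv:2006.06171, 2020.
\bibitem[De~Lathauwer et~al.(2000)]{delathauwer2000} L.~De~Lathauwer, B.~De~Moor and J.~Vandewalle. A multilinear singular value decomposition. \emph{SIAM J. Matrix Anal. Appl.}, 21:1253--1278, 2000.
\bibitem[Freedman(1975)]{freedman1975} D.~A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 3:100--118, 1975.
\bibitem[Hajek(1982)]{hajek1982} B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Adv. Appl. Probab.}, 14:502--525, 1982.
\bibitem[Han et~al.(2022)]{han2022} R.~Han, R.~Willett and A.~R. Zhang. An optimal statistical and computational framework for generalized tensor estimation. \emph{Ann. Statist.}, 50:1--29, 2022.
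\bibitem[Harvey et~al.(2019)]{harvey2019} N.~J.~A. Harvey, C.~Liaw, Y.~Plan and S.~Randhawa. Tight analyses for non-smooth stochastic gradient descent. In \emph{COLT}, 2019.
\bibitem[Koch and Lubich(2010)]{koch2010} O.~Koch and C.~Lubich. Dynamical tensor approximation. \emph{SIAM J. Matrix Anal. Appl.}, 31:2360--2375, 2010.
\bibitem[Kressner et~al.(2014)]{kressner2014} D.~Kressner, M.~Steinlechner and B.~Vandereycken. Low-rank tensor completion by Riemannian optimization. \emph{BIT}, 54:447--468, 2014.
\bibitem[Li et~al.(2023)]{li2023} J.~Li, J.-F. Cai, Y.~Chen and D.~Xia. Online tensor learning: computational and statistical trade-offs, adaptivity and optimal regret. arXiv:2306.03372, 2023. Numbering follows the revised arXiv version.
\bibitem[Luo and Zhang(2023)]{luo2023} Y.~Luo and A.~R. Zhang. Low-rank tensor estimation via Riemannian Gauss--Newton: statistical optimality and second-order convergence. \emph{J. Mach. Learn. Res.}, 24, 2023.
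\bibitem[Madden et~al.(2024)]{madden2024} L.~Madden, E.~Dall'Anese and S.~Becker. High probability convergence bounds for non-convex stochastic gradient descent with sub-Weibull noise. \emph{J. Mach. Learn. Res.}, 25, 2024.
\bibitem[Needell et~al.(2016)]{needell2016} D.~Needell, N.~Srebro and R.~Ward. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. \emph{Math. Program.}, 155:549--573, 2016.
\bibitem[Pham et~al.(2025)]{pham2025} T.~Pham, A.~Rinaldo and P.~Sarkar. Time-uniform concentration bounds for iterative algorithms. arXiv:2511.18273, 2025.
\bibitem[Vershynin(2018)]{vershynin2018} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Wang and Zhang(2026)]{wang2026} S.~Wang and X.~Zhang. PRISM: gauge-invariant tangent-space differentially private LoRA. arXiv:2606.00944, 2026.
\bibitem[Wei et~al.(2016)]{wei2016} K.~Wei, J.-F. Cai, T.~F. Chan and S.~Leung. Guarantees of Riemannian optimization for low rank matrix recovery. \emph{SIAM J. Matrix Anal. Appl.}, 37:1198--1222, 2016.
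\bibitem[Wen et~al.(2023)]{wen2023} X.~Wen, W.~W. Sun and Y.~Zhang. Online tensor inference. arXiv:2312.17111, 2023.
\bibitem[Xia(2021)]{xia2021} D.~Xia. Normal approximation and confidence region of singular subspaces. \emph{Electron. J. Statist.}, 15:3798--3851, 2021.
\end{thebibliography}}

\appendix

\section{A Drift Inequality}

The following lemma is a variant of the bound of \citet{hajek1982}. Condition (ii) involves plain moments and does not mention the events $\cE_t$.

\begin{lemma}\label{lem:drift}
Let $p>0$ and $T\ge1$, and let $(V_t)$ be adapted to $(\FF_t)$ with $V_0\le1$. Suppose that for each $t<T$ there are an event $\cE_t\in\FF_{t+1}$ and a random variable $Z_t$ such that
\begin{enumerate}[label=(\roman*)]
\item $p(V_{t+1}-V_t)\le Z_t\le1$ on $\cE_t\cap\{V_t\le2\}$;
\item $\EE_t[Z_t+Z_t^2]\le0$ on $\{1\le V_t\le2\}$.
\end{enumerate}
Then $\PP\big(\cE_0\cap\dots\cap\cE_{T-1}\cap\{\max_{t\le T}V_t>2\}\big)\le4Te^{-p}$.
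\end{lemma}

\begin{proof}
Let $\tau$ be the first time that $V_t>2$, and put $\Phi_t=\exp(pV_{t\wedge\tau})\prod_{s<t}\mathbf 1(\cE_s)$. If $\tau\le t$, then $\Phi_{t+1}\le\Phi_t$. If $\tau>t$ and $V_t<1$, then $\Phi_{t+1}\le e^{p+1}$ by (i). If $\tau>t$ and $V_t\ge1$, then
\[
\Phi_{t+1}\le\Phi_t\,e^{Z_t}\mathbf 1(\cE_t)\le\Phi_t\,(1+Z_t+Z_t^2),
\]
because $1+z+z^2$ is always positive and is at least $e^z$ for $z\le1$. By (ii), $\EE_t\Phi_{t+1}\le\Phi_t+e^{p+1}$ in all three cases. Hence $\EE\Phi_T\le(1+eT)e^p\le4Te^p$. On the event in question $\Phi_T>e^{2p}$, so Markov's inequality gives the claim.
\end{proof}

\section{A Technical Lemma}

\begin{lemma}\label{lem:geo}
Let $\bT\in\Mr$, $\De=\bT-\bT^*$ and $\cP=\cP_{\bT}$.
\begin{enumerate}[label=(\alph*)]
\item $\|\cP^\perp\De\|^2\le m\|\De\|^4/\lmin^2$.
\item If $\|\De\|\le\lmin/3$, then every $\bD$ with $\cP\bD=\bD$ satisfies
\[
\|\hosvd(\bT+\bD)-\bT^*\|^2\le\|\De\|^2+2\inp{\De}{\bD}+5\|\bD\|^2 .
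\]
\end{enumerate}
\end{lemma}

\begin{proof}
Any commuting orthogonal projectors $P_1,\dots,P_m$ satisfy
\begin{equation}\label{eq:tele}
I-P_1\cdots P_m=\sum_{j=1}^mP_1\cdots P_{j-1}P_j^\perp ,
\end{equation}
and the summands have mutually orthogonal ranges.

(a) By \eqref{eq:PQ}, \eqref{eq:proj} and \eqref{eq:tele}, we have $\cP^\perp=\sum_jP_1\cdots P_{j-1}P_j^\perp Q_j^\perp$. Therefore $\|\cP^\perp\De\|^2\le\sum_j\|P_j^\perp Q_j^\perp\De\|^2$. Fix $j$, and put $M=\cM_j(\bT)$ and $N=\cM_j(\bT^*)$. The mode-$j$ matricization of $-P_j^\perp Q_j^\perp\De$ is
\[
(I-MM^\dagger)\,N\,(I-M^\dagger M)=(I-MM^\dagger)\,(N-M)N^\dagger(N-M)\,(I-M^\dagger M),
\]
since $N=NN^\dagger N$ and the outer factors annihilate $M$. Its norm is at most $\|\De\|^2/\lmin$.

(b) Let $\bA=\bT+\bD$ and $\bR=\hosvd(\bA)-\bA$. Applying \eqref{eq:tele} to the $\widehat P_j$ gives $\|\bR\|^2\le\sum_j\|\widehat P_j^\perp\bA\|^2$. By \eqref{eq:PQ}, $P_j^\perp\bD=P_j^\perp\cP\bD=P_j^\perp Q_j\bD$. These are mutually orthogonal components of $\bD$, so $\sum_j\|P_j^\perp\bD\|^2\le\|\bD\|^2$.

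Fix $j$, and let $M,F,G$ be the mode-$j$ matricizations of $\bT$, $P_j\bD$ and $P_j^\perp\bD$. Then $\cM_j(\bA)=M+F+G$, with $MM^\dagger F=F$ and $GM^\dagger M=G$. By Weyl's inequality, $M$ has rank $r_j$ and $\|M^\dagger\|_{\rm op}\le3/(2\lmin)$. The two matrices
\[
M+F=\cM_j(\bA)-G,\qquad (M+G)M^\dagger(M+F)=\cM_j(\bA)+GM^\dagger F
\]
both have rank at most $r_j$. By Eckart--Young, $\|\widehat P_j^\perp\bA\|\le\|P_j^\perp\bD\|\min\{1,3\|\bD\|/(2\lmin)\}$. Summing the squares over $j$ yields
\[
\|\bR\|\le\min\Big\{\|\bD\|,\ \frac{3\|\bD\|^2}{2\lmin}\Big\}.
\]
Thus $2\inp{\De}{\bR}\le\|\bD\|^2$ and $\|\bD+\bR\|^2\le4\|\bD\|^2$. Expanding $\|\De+(\bD+\bR)\|^2$ proves (b).
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Let $\eps\le\min\{1/36,1/(2c_0)\}$ be a small positive constant depending only on $c_0$ and $K$. We take $c=\eps^2$ and $C=2/\eps$. The constants hidden in $\lesssim$ do not depend on $\eps$. Write $n=\dof$ and $\De_t=\bT_t-\bT^*$, and set
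\[
b_t=(1-c_0\eta\gamma)^t\|\De_0\|^2+\frac{\eta n\sigma^2}{\eps\gamma},\qquad
V_t=\frac{\|\De_t\|^2}{b_t},\qquad p=10\log d,\qquad\delta=\eta\gamma p .
\]
If $b_0=0$, then $\bT_0=\bT^*$ and \eqref{eq:noise} forces every $\zeta_t$ to vanish, so the iterates never move. Otherwise every $b_t$ is positive, $V_0\le1$, and \eqref{eq:bound} says that $V_t\le2$. We verify the conditions of Lemma~\ref{lem:drift}.

Fix $t<T$, and abbreviate $b=b_{t+1}$, $\De=\De_t$, $\cP=\cP_{\bT_t}$ and $\bX=\bX_t$. By \eqref{eq:hyp} and the definition of $b_t$,
\begin{equation}\label{eq:b}
(1-c_0\eta\gamma)b_t\le b\le b_t,\qquad\eta\mu n\le\eps,\qquad\eta n\sigma^2\le\eps\gamma b,\qquad m\mu b\le\eps\gamma\lmin^2 .
\end{equation}
Since $2\le d\le n$, we have $1\le p\le4n$ and $p^2\le100n$. Hence $\delta\le\delta p\lesssim\eps$. On $\{V_t\le2\}$, \eqref{eq:b} and Lemma~\ref{lem:geo}(a) give
\begin{equation}\label{eq:local}
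\|\De\|^2\le4b\le\lmin^2/9,\qquad\mu\|\cP^\perp\De\|^2\le16\,\eps\gamma b .
\end{equation}
Define
\[
u=\inp{\bX}{\De},\qquad v=\inp{\bX}{\cP^\perp\De},\qquad\xi=\zeta_t\,\mathbf 1\big(|\inp{\bX}{\bT^*}|\le\alpha\big).
\]
Then $u-v=\inp{\cP\bX}{\De}$. Given $\FF_t$ and $\bX$, the variable $\xi$ has mean zero and second moment at most $\sigma^2$. Let $\cE_t$ be the event that $\delta\zeta_t^2\le10\sigma^2$ and
\begin{equation}\label{eq:good}
\|\cP\bX\|\le5K\sqrt n,\qquad|\inp{\bX}{\bA}|\le K\sqrt p\,\|\bA\|\quad\text{for }\bA\in\{\bT^*,\De,\cP^\perp\De\}.
\end{equation}

\medskip
\noindent\textit{Step 1: Bounding the increment.}
We work on $\cE_t\cap\{V_t\le2\}$. Since $\|\De\|\le\lmin\le\|\bT^*\|$, both $|\inp{\bX}{\bT^*}|$ and $|\inp{\bX}{\bT_t}|$ are at most $2K\sqrt p\,\|\bT^*\|\le\alpha$. Assumption~\ref{a2} therefore gives $h_\theta(\inp{\bX}{\bT_t},Y_t)=wu+\xi$ for some $w\in[\gamma,\mu]$. Lemma~\ref{lem:geo}(b) with $\bD=-\eta(wu+\xi)\cP\bX$ yields
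\begin{align*}
\|\De_{t+1}\|^2-\|\De\|^2
&\le-2\eta(wu+\xi)(u-v)+10\eta^2(w^2u^2+\xi^2)\|\cP\bX\|^2\\
&\le-\tfrac32\eta\gamma u^2-2\eta\xi(u-v)+4\eta\mu v^2+10\eta^2\xi^2\|\cP\bX\|^2 .
\end{align*}
The second line uses $2uv\le u^2/4+4v^2$ and, for small $\eps$, $10\eta w\|\cP\bX\|^2\le250K^2\eps\le1/4$. By \eqref{eq:b}, $bV_t\ge(1-c_0\eta\gamma)\|\De\|^2$. It follows that $p(V_{t+1}-V_t)\le S+W$, where
\[
S:=\frac{\delta}{b}\Big(c_0\|\De\|^2-\frac32u^2\Big)-\frac{2p\eta}{b}\,\xi(u-v),\qquad
W:=\frac pb\Big(4\eta\mu v^2+10\eta^2\xi^2\|\cP\bX\|^2\Big).
\]
On our event, $\eta^2\xi^2\le10\eta\sigma^2/(\gamma p)\le10\eps b/(np)$. Also $|u-v|\lesssim\sqrt{pb}$ and $\mu v^2\lesssim\eps\gamma pb$, by \eqref{eq:local} and \eqref{eq:good}. Hence
\[
S\lesssim\delta+p\sqrt{\eps/n}\lesssim\sqrt\eps,\qquad W\lesssim\eps\delta p+\eps\lesssim\eps .
\]
For small $\eps$ both are at most $1/2$. So condition (i) of Lemma~\ref{lem:drift} holds with $Z_t:=S+\min\{W,1\}$, which we regard as defined on the whole probability space.

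\medskip
\noindent\textit{Step 2: Bounding the drift.}
Suppose $1\le V_t\le2$, so that $b\le\|\De\|^2\le4b$. Assumption~\ref{a1} gives $\EE\inp{\bX}{\bA}^2\le K^2\|\bA\|^2$ and $\EE\inp{\bX}{\bA}^4\le2K^4\|\bA\|^4$ for fixed $\bA$. In particular, $\EE_t\|\cP\bX\|^2\le K^2n$. Using $\EE_tu^2\ge c_0\|\De\|^2$, \eqref{eq:b} and \eqref{eq:local}, we obtain
\begin{align*}
\EE_tS&\le-\frac{c_0\delta}{2b}\|\De\|^2\le-\frac{c_0\delta}{2},\\
\EE_tS^2&\lesssim\delta^2+\frac{p^2\eta^2\sigma^2}{b}\le\delta^2+\frac{\eps\delta p}{n}\lesssim\eps\delta,\\
\EE_tW&\lesssim\frac pb\big(\eta\eps\gamma b+\eta^2n\sigma^2\big)\lesssim\eps\delta .
\end{align*}
Since $\min\{W,1\}^2\le W$, we have $Z_t+Z_t^2\le S+2S^2+3W$. So condition (ii) holds for small $\eps$.

\medskip
\noindent\textit{Step 3: Adding up the failure probabilities.}
Condition on $\FF_t$. By Markov's inequality and Assumption~\ref{a1}, each of the three inner product bounds in \eqref{eq:good} fails with probability at most $2e^{-p}$. By a union bound over a net in the range of $\cP$, the bound on $\|\cP\bX\|$ fails with probability at most $2\cdot5^ne^{-25n/4}\le2e^{-4n}\le2e^{-p}$.

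Thus, outside an event of probability at most $8Te^{-p}$, \eqref{eq:good} holds for all $t<T$, and then \eqref{eq:noise} implies $\cE_0\cap\dots\cap\cE_{T-1}$. By Lemma~\ref{lem:drift}, this in turn implies $\max_{t\le T}V_t\le2$ outside a further event of probability at most $4Te^{-p}$. The total is $12Td^{-10}$. \qed

\subsection{Proof of Corollary~\ref{cor:li}}

Apply Theorem~\ref{thm:main} with $\sigma=\errtwo$, and take $c_m^2=1/C_m=c/(2m)$, $C_2=1$ and $C_3=3/c$. Since $\gamma\le\mu$ and $\log^{5/2}d\ge1/3$, the stated conditions give \eqref{eq:hyp}. They also give \eqref{eq:noise}, because $\eta\gamma\le c\le\log d$ and so
\[
\big(\eta\gamma\rho^{-2}\log d\big)^2=\big(\eta\gamma\rho^{-4}\log^3d\big)\cdot\frac{\eta\gamma}{\log d}\le1 .
\]
Finally, $0\le1-c_0\eta\gamma\le1-\eta\gamma/8$. \qed

\subsection{Proof of Corollary~\ref{cor:ad}}

The proof of Theorem~\ref{thm:main} uses the step size and $(b_t)$ only through $V_0\le1$, \eqref{eq:b} and \eqref{eq:noise}. We run it with $\eta=\eta(t)$ at time $t$ and with
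\[
b_t=\|\De_0\|^2\prod_{s<t}\big(1-c_0\eta(s)\big)+\frac{an\sigma^2}{\eps(t+t_0)} .
\]
The schedule satisfies $a/(2(t+t_0))\le\eta(t)\le a/(t+1+t_0)\le\eta_0$. The lower bound and $c_0a\ge2$ give $b_{t+1}\ge(1-c_0\eta(t))b_t$. The upper bound gives $\eta(t)n\sigma^2\le\eps b_{t+1}$. The rest of \eqref{eq:b} follows from \eqref{eq:hyp}, since $b_t$ decreases from $b_0=\|\De_0\|^2+\eta_0n\sigma^2/\eps$.

By Section~\ref{sec:lin}, \eqref{eq:noise} holds for all these step sizes with probability at least $1-2Td^{-10}$. Hence $\|\De_t\|^2\le2b_t$ for all $t\le T$ with probability at least $1-14Td^{-10}$. It remains to note that
\[
\prod_{s<t}\big(1-c_0\eta(s)\big)\le\exp\Big(-\frac{c_0a}{2}\sum_{s<t}\frac1{s+t_0}\Big)\le\Big(\frac{t_0}{t+t_0}\Big)^{c_0a/2}.
\]
This gives the stated bound. \qed

\end{document}
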